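# Distributed Average Consensus via High-Degree Local Extrapolation: A Square-Root Law for the Predictor Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—In predictor-based average consensus, every node mixes its neighborhood average with a linear prediction formed from $M$ local samples. The original proposal extrapolates a straight line. This paper asks how high the degree of the extrapolation can be before the network becomes unstable, and what a higher degree gains. We consider symmetric weight matrices and a time-invariant predictor that is common to all nodes and tuned to the spectrum. For spectra that split into a slow cluster and a bulk, we prove that the largest admissible degree is asymptotic to $\sqrt{aM}$ as $M\to\infty$. Here $a$ is a conformal invariant of the bulk, equal to $\pi^2$ when the bulk is a point. Least-squares polynomial extrapolation with a correction filter approaches this limit. Consequently, for fixed $M$, the best convergence time on the uniformly weighted $N$-node star lies between two powers of $N$ whose exponents are both asymptotic to $1/(\pi\sqrt M)$. Earlier bounds placed the exponent between $1/(M-1)$ and $1/2$. If the spectrum does not split, no predictor of fixed length improves on $M=3$ by more than a constant factor. For one slow eigenvalue and a fixed bulk, we also determine the asymptotic tradeoff between length and convergence time when $M$ grows.

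**Index Terms**—Average consensus, convergence rate, least-squares extrapolation, linear prediction, zeros of polynomials.

## I. INTRODUCTION

Distributed average consensus algorithms compute the mean of a set of measurements by repeated averaging among neighbors [2]. The number of iterations that they require is proportional to the condition number $\kappa$ of the network, which is large when the network has a bottleneck. Aysal, Oreshkin, and Coates [1] proposed a remedy that adds no communication. Each node fits a line to its last $M$ samples, extrapolates it, and mixes the result into its update. Their simulations favored $M=3$, and they attributed the loss at larger $M$ to the straight-line model.

This invites us to fit parabolas, cubics, and higher polynomials. Extrapolation of high degree amplifies fast modes, and the consensus loop feeds them back into the predictor, so stability must limit the degree. In this paper, we find that limit for large $M$. We also show that it governs the convergence time of all predictors in the framework of [1], whether or not they come from a polynomial fit.

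### A. Related Work

The case $M=2$ is solved in [1]. With $M=3$, the convergence time falls from order $\kappa$ to order $\sqrt\kappa$ [3], [4]. Sarlette [5] proved that longer memory does not help if only an interval containing the spectrum is known. Yi, Chai, and Zhang [6] proved that $M=4$ does not improve on $M=3$ even on a known graph. Both papers give a numerical example in which $M=5$ does better, and [6] suggests studying longer memory on fixed graphs. (All lengths are converted to the convention of [1].) Neither paper improves the order $\sqrt\kappa$.

The best lower bound that we know for a given spectrum has order $\kappa^{1/(M-1)}$. It is due to Arjevani, Shalev-Shwartz, and Shamir [7], who study a larger class of stationary methods. They achieve $\kappa^{1/3}$ on spectra with a large gap, and Dai, Yi, and Chai [8] give a related scheme for stars. These schemes reuse past gradients or past neighborhood sums, which the predictor of [1] does not. Time-varying polynomial filters can also exploit clustered spectra [9]. Our lower bounds do not apply to these other architectures.

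Several of our tools are classical. Covering maps have long been used to study functions with omitted values, by Hurwitz and Nehari [10] among others. Their connection with simultaneous stabilization is described in [11]. Square-root bounds for the multiplicity of a polynomial zero are known under conditions on the coefficients [12], [13]. Here the condition is closed-loop stability, and we obtain the sharp constant. The least-squares filters that we use are a form of the circular Jacobi polynomials [14], [15].

### B. Summary of Contributions

All results assume a symmetric weight matrix and a common time-invariant predictor.

1. We show that the largest degree of extrapolation compatible with a given bulk of eigenvalues is asymptotic to $\sqrt{aM}$ (Theorem 1).
2. For fixed $M$, we bound the optimal convergence time along any sequence of networks with $\kappa\to\infty$ whose normalized spectra converge (Theorem 2). If the slow eigenvalues do not separate from the rest, it has order $\sqrt\kappa$. If they do, we obtain upper and lower bounds whose exponents agree asymptotically as $M\to\infty$.
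3. For one slow eigenvalue and a fixed bulk, we find the asymptotic relation among $M$, $\kappa$, and the convergence time (Theorem 3).

### C. Paper Organization

Section II formulates the problem. Section III determines the largest admissible degree, and Section IV derives the convergence times. Section V gives an explicit example, and Section VI concludes. The longer proofs are in the appendices.

## II. PROBLEM FORMULATION

Let $\mathbf W$ be a symmetric $N\times N$ weight matrix with $\mathbf W\mathbf 1=\mathbf 1$. Put $\mathbf J=\mathbf 1\mathbf 1^T/N$, and assume that $\mathbf W-\mathbf J$ has spectral radius less than one. Let $\Lambda$ be the set of nonzero eigenvalues of $\mathbf I-\mathbf W$, and write
$$\delta=\min\Lambda,\qquad \kappa=\max\Lambda/\delta,\qquad m=M-1.$$
The update of [1] is
$$\mathbf x(t)=(1-\alpha)\mathbf W\mathbf x(t-1)+\alpha\Big[\theta_M\mathbf W\mathbf x(t-1)+\sum_{l=1}^{m}\theta_{M-l}\,\mathbf x(t-l)\Big],\tag{1}$$
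where $\sum_l\theta_l=1$ and $\mathbf x(t)=\mathbf x(0)$ for $t<0$. We allow arbitrary real $\theta_l$. Let $\mathbf W_+$ denote the block companion matrix of (1).

The nodes communicate only if $\gamma=1-\alpha+\alpha\theta_M\neq0$. In that case, define
$$Q(w)=\gamma^{-1}\Big(1-\gamma w-\alpha\sum_{l=1}^m\theta_{M-l}w^l\Big).$$
For any fixed $\alpha\ne0$, the predictors correspond exactly to the real polynomials $Q$ of degree at most $m$ with $Q(0)\ne0$ and $Q(1)=0$. The nonzero eigenvalues of $\mathbf W_+$ are the reciprocals of the zeros of $Q(w)+\mu w$ for $\mu\in\{0\}\cup\Lambda$. A unit initial condition in the mode $\mu$ has generating function
$$\frac{Q(w)}{(1-w)\,(Q(w)+\mu w)}.\tag{2}$$

We call the update *stable* if $1$ is a simple eigenvalue of $\mathbf W_+$ and all other eigenvalues have modulus less than one. Two convergence factors are in use.

- As in [1] and [5], let $\rho=\sup_{\mathbf x(0)}\limsup_t\|\mathbf x(t)-\mathbf J\mathbf x(0)\|^{1/t}$. For $\mu\ne0$, the polynomials $Q$ and $Q+\mu w$ have no common zero. By (2), $1/\rho$ is therefore the least modulus of a zero of $Q+\mu w$ with $\mu\in\Lambda$.
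- As in [6], let $\rho^+\ge\rho$ be the second largest eigenvalue modulus of $\mathbf W_+$. It also accounts for the zeros of $Q/(1-w)$, which the initialization does not excite.

Let $\tau_M$ and $\tau_M^+$ be the infima of $1/\log(1/\rho)$ and $1/\log(1/\rho^+)$ over stable updates. They are nonincreasing in $M$, are unchanged when $\Lambda$ is scaled, and satisfy $\tau_M\le\tau_M^+$. By [6, Th. 3],
$$\tau_3^+=\Big(\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^{-1}\le\frac{\sqrt\kappa}{2}.\tag{3}$$
For $\mu\in\Lambda$, the series (2) is majorized by $(1+\rho^+w)^{m-1}/(1-\rho^+w)^m$. Hence
$$\|\mathbf x(t)-\mathbf J\mathbf x(0)\|\le(2t+2)^{m-1}(\rho^+)^t\,\|\mathbf x(0)-\mathbf J\mathbf x(0)\|.$$
For fixed $M$, an upper bound on $\tau_M^+$ thus bounds the actual averaging time, up to a logarithmic factor.

We write $\mathbb D$ for the open unit disk and $\mathbb H$ for the open right half-plane. The symbol $\asymp$ denotes equality up to positive constant factors.

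## III. LOCAL EXTRAPOLATION OF ARBITRARY DEGREE

### A. Admissible Predictors

Let $K\subset[0,\infty)$. A real polynomial $P$ is *$K$-admissible* if $P(0)>0$ and $P(w)+\mu w$ has no zero in $\mathbb D$ for any $\mu\in\{0\}\cup K$. Its *order* is the multiplicity of its zero at $w=1$.

If $P$ has order $j\ge1$, the update with $Q=P$ continues every common polynomial trajectory of degree less than $j$ exactly. Admissibility says that neither the consensus mode nor a mode in $K$ grows exponentially. Put
$$f_P(s)=e^sP(e^{-s}).$$

*Proposition 1:* Let $\eta>0$. The updates with $\rho\le e^{-\eta}$ are exactly those given by
$$Q(w)=e^\eta P(e^{-\eta}w)-\delta w,\tag{4}$$
where $P$ is $(\Lambda-\delta)$-admissible, $\deg P\le m$, and $f_P(\eta)=\delta$. Such an update is stable if $P(v)-\delta v$ has just one zero in $|v|\le e^{-\eta}$, counting multiplicity. It has $\rho^+\le e^{-\eta}$ if there is just one zero in $\mathbb D$.

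*Proof:* With $v=e^{-\eta}w$, we have $Q(w)+\mu w=e^\eta[P(v)+(\mu-\delta)v]$. The condition $Q(1)=0$ reads $f_P(\eta)=\delta$. Given this condition, $P(0)>0$ follows from the absence of zeros in $\mathbb D$. ■

### B. The Largest Admissible Order

Let $K\subset(0,\infty)$ be compact and nonempty, and let $X=\mathbb C\setminus(\{0\}\cup(-K))$. By symmetry, $(0,\infty)$ is a hyperbolic geodesic of $X$ joining the punctures $0$ and $\infty$. Choose a universal covering $\Phi:\mathbb H\to X$ that maps $(0,\infty)$ increasingly onto this geodesic.

The points $\infty$ and $0$ are then parabolic fixed points of the covering group. Their stabilizers consist of imaginary translations of $\zeta$ and of $1/\zeta$, respectively. After scaling $\zeta$, there is therefore a unique $a=a(K)>0$ with
$$\Phi(\zeta)=\frac1{G_\infty(e^{-\zeta})}=G_0(e^{-a/\zeta}),\tag{5}$$
where $G_0$ and $G_\infty$ are analytic in $\mathbb D$ and vanish only at the origin, to first order.

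The constant $a(K)$ is invariant under scaling of $K$. For $K=\{1\}$, we have $\Phi(\zeta)=1/\lambda(i\zeta/\pi)-1$, where $\lambda$ is the modular lambda function. The identity $\lambda(-1/z)=1-\lambda(z)$ gives
$$a(\{1\})=\pi^2.$$

For $1\le j\le n$, fit a polynomial of degree less than $j$ to $n$ consecutive samples by least squares, and extrapolate one step. Let $E_{n,j}(w)$ be the resulting prediction-error filter, with $E_{n,j}(0)=1$. The straight-line fit of [1] corresponds to $j=2$.

*Theorem 1:* Let $K\subset(0,\infty)$ be compact and nonempty. Let $j_m$ be the largest order of a $K$-admissible polynomial of degree at most $m$. Then
$$j_m\sim\sqrt{a(K)\,m}\qquad(m\to\infty).$$
Moreover, let $0<\varepsilon<1$ and $b=a(1-\varepsilon)/(1+\varepsilon)$. There is a real polynomial $H$, depending only on $K$ and $\varepsilon$, with the following property. If $n\to\infty$ and $j^2/n\to b$, then
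$$P(w)=(1-w)^2H(w)\,\frac{E_{n,j}(\varepsilon+(1-\varepsilon)w)}{E_{n,j}(\varepsilon)}\tag{6}$$
has order $j+2$ and is $K$-admissible for all large $n$.

*Proof:* See Appendix B. ■

Although $M$ samples can be fitted by a polynomial of degree $M-1$, the loop tolerates a degree of only about $\sqrt{aM}$.

## IV. CONVERGENCE TIME OF THE OPTIMAL PREDICTOR

### A. Predictors of Fixed Length

Consider a sequence of networks with $\kappa\to\infty$, and scale each spectrum so that $\max\Lambda=1$. Every such sequence has a subsequence along which $\Lambda$ converges in the Hausdorff metric. The limit contains $0$ and $1$.

*Theorem 2:* Suppose that $\kappa\to\infty$ and that the scaled spectra converge to $\Lambda_\infty$. Fix $M\ge3$.

1. If $0$ is not isolated in $\Lambda_\infty$, then $\tau_M\asymp\tau_M^+\asymp\sqrt\kappa$.
2. If $0$ is isolated, put $K=\Lambda_\infty\setminus\{0\}$. Let $\Delta$ be the largest element of $\Lambda$ below $\frac12\min K$. Then, eventually along the sequence,
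$$c\,\sqrt{\Delta/\delta}\;\Delta^{-1/j_m}\le\tau_M\le\tau_M^+\le C\,\sqrt{\Delta/\delta}\;\Delta^{-1/j_m'}.\tag{7}$$
The integers $2\le j_m'\le j_m$ depend only on $m$ and $K$. Both are asymptotic to $\sqrt{a(K)m}$ as $m\to\infty$.

The constants may depend on $M$ and on the sequence.

*Proof:* See Appendix C. ■

The condition number is the product of the spread $\Delta/\delta$ of the slow cluster and its separation $1/\Delta$ from the bulk. At fixed length, the spread always costs a square root. The separation costs only a root of index about $\sqrt{aM}$.

For the uniformly weighted star, $\Lambda=\{1/N,1\}$. Hence $\tau_M$ and $\tau_M^+$ lie between $cN^{1/j_m}$ and $CN^{1/j_m'}$, where $j_m$ and $j_m'$ are asymptotic to $\pi\sqrt M$.

For a second example, join $k\ge2$ cliques of $n$ nodes into a chain by vertex-disjoint single edges, and use uniform weights. As $n\to\infty$, we have $K=\{1\}$, $\Delta\asymp n^{-2}$, and $\delta\asymp(kn)^{-2}$ (see Appendix E). The convergence time falls from order $kn$ at $M=3$ to between $ckn^{2/j_m}$ and $Ckn^{2/j_m'}$.

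### B. Predictors of Growing Length

Define
$$\Psi(u)=\int_u^\infty\big(\sqrt{1+t^{-2}}-1\big)\,dt=\operatorname{arcsinh}\frac1u+u-\sqrt{1+u^2}.$$
This function is decreasing. It is asymptotic to $\log(1/u)$ at $0$ and to $1/(2u)$ at $\infty$. The product $u\Psi(u)$ is increasing, since its derivative at $u=1/\sinh t$ is $t-2\tanh(t/2)>0$.

*Theorem 3:* Fix a nonempty compact $K\subset(0,\infty)$, put $a=a(K)$, and let $\Lambda=\{\delta\}\cup(\delta+K)$. If $\delta\to0$ and $M\to\infty$, at arbitrary relative speeds, then
$$\log\frac1\delta\sim\sqrt{aM}\;\Psi\bigg(\frac{\sqrt{M/a}}{2\tau_M}\bigg).\tag{8}$$

*Proof:* See Appendix D. ■

After scaling, the theorem covers every network for which $\Lambda$ has two elements, with $a=\pi^2$ and $\delta=1/(\kappa-1)$. For these networks there are three regimes.

- If $1\ll M\ll\log^2\kappa$, then $\log(\tau_M/\sqrt M)\sim\log\kappa/(\pi\sqrt M)$.
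- If $M/\log^2\kappa\to x\in(0,\infty)$, then $\tau_M/\log\kappa$ tends to the solution $t$ of $\pi\sqrt x\,\Psi(\sqrt x/(2\pi t))=1$.
- If $M\gg\log^2\kappa$, then $\tau_M\sim\pi^{-2}\log\kappa$.

In particular, $\tau_M=O(\log\kappa)$ if and only if $M=\Omega(\log^2\kappa)$. Theorem 3 concerns $\tau_M$ only. Its designs are stable, but their unexcited modes may decay more slowly.

### C. Random Geometric Graphs

*Proposition 2:* Place $N$ nodes independently and uniformly in the unit square. Let the connectivity radius satisfy $r_c\to0$ and $r_c^2\ge C_0\log N/N$, where $C_0$ is a sufficiently large constant. Use maximum-degree or Metropolis–Hastings weights. Then almost surely $\tau_M\asymp\tau_M^+\asymp1/r_c$ for every fixed $M\ge3$.

*Proof:* See Appendix E. ■

Up to the constant $C_0$, this is the network model simulated in [1]. On it, no fixed-length replacement for the straight-line fit beats the best $M=3$ predictor by more than a constant factor.

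## V. NUMERICAL EXAMPLE

A plain least-squares parabola already breaks the square-root barrier. By (9) below,
$$P(w)=56E_{8,3}(w)=(1-w)^3(56+105w+120w^2+100w^3+60w^4+21w^5).$$
Thus
$$P(w)+75w=56+12w-27w^2-w^3+15w^4+21w^5+17w^6+3w^7-21w^8.$$
The Schur–Cohn reflection coefficients of this polynomial are, to three decimals,
$$-0.375,\ \ 0.156,\ \ 0.103,\ \ 0.486,\ \ 0.489,\ \ 0.607,\ \ {-0.508},\ \ {-0.039}.$$
All have modulus less than one. Together with Lemma 1, this shows that $P$ is $\{75\}$-admissible.

Scale the spectrum of the star to $\{\delta,75+\delta\}$, where $\delta=75/(N-1)$, and use (4). Then $462\eta^3\sim\delta$. The three zeros of $f_P(s)-\delta$ near $0$ are asymptotic to $\eta$ and $\eta e^{\pm2\pi i/3}$, and only the first lies in $\mathbb H$. The remaining zeros of $P(w)-\delta w$ stay outside $\overline{\mathbb D}$. Therefore
$$\tau_9^+\le(1+o(1))\,(462N/75)^{1/3}\approx1.83\,N^{1/3},$$
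whereas $\tau_3^+\sim\sqrt N/2$. At $N=10^6$, these leading terms are $183$ and $500$.

## VI. CONCLUDING REMARKS

With a common predictor of fixed length, local prediction can improve on the order $\sqrt\kappa$ only if the slow eigenvalues separate from the rest. In that case, the gain is governed by the largest admissible degree of extrapolation, which is asymptotic to $\sqrt{aM}$.

The designs require spectral information. The filter $H$ comes from an approximation argument, and we have not estimated its length or the constants in (7). The exact exponent for each individual $M$, and the analog of Theorem 3 for $\tau_M^+$, are not determined here.

## APPENDIX A
### LEAST-SQUARES EXTRAPOLATORS OF ARBITRARY DEGREE

*Lemma 1:* The filter $E=E_{n,j}$ is
$$E(w)=\frac{(1-w)^j}{\mathrm B(j,n+1)}\int_0^1t^{j-1}(1-t)^j(1-t+tw)^{n-j}\,dt,\tag{9}$$
where $\mathrm B$ is the beta function. It has the following properties.

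1. Its only zero in $\overline{\mathbb D}$ is $w=1$, and $|E(w)|\ge E(|w|)$ in $\mathbb D$. On $(0,1)$, $\log E(r)$ is a nonincreasing concave function of $\log r$.
2. For $0<w<1$,
$$-\log E(w)\ge j\,\Psi\Big(\frac{(n+j+1)(1-w)}{2jw}\Big).$$
3. If $n\to\infty$ and $j^2/n\to b>0$, then $|E(w)|\le C(1-|w|^2)^{-1/2}$. Moreover, $E(w)\to\exp(-bw/(1-w))$ locally uniformly in $\mathbb D$.

*Proof:* Consider the polynomials $\sum_{l=0}^ne_lw^l$ with $e_0=1$ that are divisible by $(1-w)^j$. By the normal equations, the least-squares filter is the unique one for which $e_1,\dots,e_n$ are the values of a polynomial in $l$ of degree less than $j$. Equivalently, it minimizes $\sum e_l^2$.

Let $E$ denote the right side of (9), which belongs to this class. Let $V$ have the beta distribution with parameters $(j,n+1)$, and put $Z=V/(1-V)$. The substitution $v=t(1-w)$ gives
$$E(w)=\mathbb E\Big(1-\frac{Zw}{1-w}\Big)_+^j,\qquad0<w<1.\tag{10}$$
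Dropping the positive part adds an integral over $1-w<v<1$, which is $O(w^{n+1})$ as $w\downarrow0$. The result is
$$\mathbb E\Big(1+Z-\frac Z{1-w}\Big)^j=\mathbb E(1+Z)^j+\sum_{l\ge0}p(l)w^l,\qquad\deg p<j.$$
Hence $e_l=p(l)$ for $1\le l\le n$, which proves (9). Since $\sum_{l=0}^ne_lp(l)=0$, we also obtain
$$\sum_{l=0}^ne_l^2=1-p(0)=\mathbb E(1-V)^{-j}=\frac{(n-j)!\,(n+j)!}{(n!)^2}.\tag{11}$$

*Property 1.* The polynomial $R_k=E_{j+k,j}/(1-w)^j$ is the optimal prediction-error filter of degree $k$ for the spectral density $|1-w|^{2j}$. The Levinson–Szegő recursion [14, Sec. 1.5] states that
$$R_{k+1}=(1+\beta_kw\varphi_k)R_k,\qquad\varphi_{k+1}=\frac{w\varphi_k+\beta_k}{1+\beta_kw\varphi_k}.$$
Here $\varphi_k(w)=w^kR_k(1/w)/R_k(w)$, $\varphi_0=1$, and $|\beta_k|<1$. The number $\beta_k$ is the leading coefficient of $R_{k+1}$, so it is positive by (9).

For $|z|\le1$ and $0<\beta<1$, we have
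$$\Big|\frac{z+\beta}{1+\beta z}\Big|\le\frac{|z|+\beta}{1+\beta|z|}.$$
Induction shows that $R_k$ has no zero in $\overline{\mathbb D}$ and that $|\varphi_k(w)|\le\varphi_k(|w|)\le1$ there. By (11), $E_{j+k,j}\to1$ in $\mathbb D$ as $k\to\infty$. Therefore
$$1/E(w)=\prod_{k\ge n-j}\big(1+\beta_kw\varphi_k(w)\big),$$
and $|1/E(w)|\le1/E(|w|)$. Thus $1/E(r)$ is the maximum modulus of $1/E$ on $|w|=r$. The maximum principle and the three-circles theorem give the last assertion.

*Property 2.* The density of $Z$ is proportional to $z^{j-1}(1+z)^{-(n+j+1)}$. Its ratio to $z^{j-1}e^{-(n+j+1)z}$ is increasing. So $Z$ stochastically dominates a gamma variable of shape $j$ and rate $n+j+1$.

Let $u$ be the argument of $\Psi$ in the statement. For $\theta>0$, insert $(1-x)_+\le\theta^{-1}e^{\theta(1-x)-1}$ into (10). This gives
$$E(w)\le\Big[\frac{e^{\theta-1}}{\theta\,(1+\theta/(2u))}\Big]^j.$$
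At $\theta=1-u+\sqrt{1+u^2}$, the bracket equals $e^{-\Psi(u)}$.

*Property 3.* The quantity (11) is at most $\exp(j^2/(n-j))$, so the Cauchy–Schwarz inequality gives the bound. The variable $Z$ is a ratio of independent unit-rate gamma variables of shapes $j$ and $n+1$. Hence $jZ\to b$ in probability. Equation (10) gives convergence on $(0,1)$, and Vitali's theorem extends it to $\mathbb D$. ■

## APPENDIX B
### PROOF OF THEOREM 1: THE LARGEST ADMISSIBLE ORDER

We begin with the inequality that produces the sharp constant.

*Lemma 2:* Let $h$ be analytic in $\mathbb H$ and real on $(0,\infty)$. Suppose that $\operatorname{Re}h\ge0$ and $\operatorname{Re}h'\le\frac12$ in $\mathbb H$, and that $yh(y)\le a$ for all $y>0$. Then
$$\tfrac12-h'(y)\le\sqrt{\tfrac14+a/y^2},\qquad y>0.$$

*Proof:* Fix $y$. Put $q=q(s)=\sqrt{s^2+4a}$ and $q_0=q(y)$, and define
$$\Gamma(s)=q-s+\frac{y^2}{q+q_0}-\frac{yq_0}{s+y}.$$
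This function is bounded and analytic in $\mathbb H$, and continuous up to the boundary. Direct substitution gives
$$\operatorname{Re}\Gamma(ix)=\frac{x^2\sqrt{(4a-x^2)_+}}{x^2+y^2}\ge0,\qquad\lim_{s\to+\infty}s\Gamma(s)=\frac{(q_0-y)^2}2.$$
The Herglotz representation now yields positive measures $\nu$ and $\tilde\nu$ with
$$h(s)=\int\frac{d\nu(t)}{s-it},\qquad\Gamma(s)=\int\frac{d\tilde\nu(x)}{s-ix}.$$
Their masses satisfy $\nu(\mathbb R)\le a$ and $\tilde\nu(\mathbb R)=(q_0-y)^2/2$. Next,
$$1+\Gamma'(s)-\frac{yq_0}{(s+y)^2}=\frac sq\Big(1-\frac{y^2}{(q+q_0)^2}\Big).\tag{12}$$
At $s=ix$ with $x^2<4a$, the right side is imaginary. For $x^2>4a$, it has positive real part, because $s/q>0$ and $|q+q_0|>y$. It is bounded at infinity and has only inverse-square-root singularities at $\pm2i\sqrt a$. By the Phragmén–Lindelöf principle, (12) has nonnegative real part in $\mathbb H$.

For $\epsilon>0$, Fubini's theorem therefore gives
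$$\frac{(q_0-y)^2}4\ge\int\operatorname{Re}h'(\epsilon+ix)\,d\tilde\nu(x)=\int\operatorname{Re}\Gamma'(\epsilon+it)\,d\nu(t)\ge-yq_0\,h'(y+\epsilon)-a.$$
Let $\epsilon\to0$ and substitute $a=(q_0^2-y^2)/4$. The result is $-h'(y)\le(q_0-y)/(2y)$, as claimed. ■

Now let $P(w)=A\prod_{i=1}^m(1-z_iw)$ be $K$-admissible, so that $|z_i|\le1$. The function $f_P$ maps $\mathbb H$ into $X$ and is positive on $(0,\infty)$. It therefore lifts to $f_P=\Phi\circ\zeta$, where $\zeta:\mathbb H\to\mathbb H$ is positive on $(0,\infty)$.

By (5), $\zeta(y)/y\to1$ as $y\to\infty$. Harnack's inequality shows that this ratio is nonincreasing, so $\zeta(y)\ge y$. With $g=a/\zeta$, we obtain
$$f_P=G_0(e^{-g}),\qquad\operatorname{Re}g>0,\qquad g(y)\le a/y,\qquad f_P(y)\ge\Phi(y).\tag{13}$$
Define
$$D(s)=\frac{f_P'(s)}{f_P(s)}+\frac m2-1=\frac12\sum_{i=1}^m\frac{1+z_ie^{-s}}{1-z_ie^{-s}}.\tag{14}$$
Then $\operatorname{Re}D>0$ in $\mathbb H$. By Harnack's inequality, $yD(y)$ is nondecreasing.

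*Lemma 3:* Fix $y_0>0$. As $m\to\infty$,
$$yD(y)\le\Big(\sqrt{a+y_0^2/4}+o(1)\Big)\sqrt m.$$
This holds uniformly over $K$-admissible $P$ of degree at most $m$ and over $0<y\le y_0/\sqrt m$ with $g(y)\ge a$.

*Proof:* It suffices to prove the bound along a subsequence of any given sequence of pairs $(P,y)$. By monotonicity, we may take $y$ as large as the constraints permit. Then $g(y)=a$ or $y=y_0/\sqrt m$.

Put $\chi(z)=zG_0'(z)/G_0(z)$. This function is analytic in $\mathbb D$, with $\chi(0)=1$. By (13) and (14),
$$D=m/2-1-\chi(e^{-g})\,g'.$$
The Schwarz–Pick lemma gives $y|g'(y)|\le g(y)$. Since $e^{-g(y)}\le e^{-a}$, it follows that
$$yD(y)\le y_0\sqrt m/2+Cg(y).$$
This suffices if $g(y)=o(\sqrt m)$ along a subsequence.

Otherwise $y=y_0/\sqrt m$ eventually. The functions $h_m(s)=g(s/\sqrt m)/\sqrt m$ then satisfy $c\le h_m(y_0)\le a/y_0$ for some $c>0$. A subsequence converges locally uniformly to a function $h$ with $\operatorname{Re}h>0$ and $th(t)\le a$ for $t>0$. Consequently $e^{-g(s/\sqrt m)}\to0$, and
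$$D(s/\sqrt m)/m\to\tfrac12-h'(s).$$
Thus $\operatorname{Re}h'\le\frac12$. Lemma 2, applied at $y_0$, completes the proof. ■

*Upper bound in Theorem 1:* Let $P$ have order $j\ge1$. Then $f_P(y)\to0$, and hence $g(y)\to\infty$, as $y\downarrow0$. By (14),
$$yD(y)\ge j\,(y/2)\coth(y/2)\ge j.$$
Apply Lemma 3 and then let $y_0\to0$. This gives $\limsup j_m/\sqrt m\le\sqrt a$.

*Construction:* Put $u=1-w$ and $\psi(w)=\varepsilon u/(1+\sqrt u)$. On $\overline{\mathbb D}\setminus\{1\}$ we have $\operatorname{Re}\psi>0$, because $\varepsilon/\psi=1/u+1/\sqrt u$. Define
$$F(w)=1/G_\infty\big(we^{-\psi(w)}\big)=\Phi\big(\psi(w)-\log w\big).$$
On this set, $F$ omits $\{0\}\cup(-K)$. Its only pole is simple, lies at $0$, and has positive residue. With $a_1=a/(1+\varepsilon)$, expansion at $w=1$ gives
$$\frac a{\psi(w)-\log w}=\frac{a_1}u+\frac{\varepsilon a_1}{(1+\varepsilon)\sqrt u}+O(1).$$
Here $\operatorname{Re}(1/u)\ge\frac12$ and $\operatorname{Re}(1/\sqrt u)\ge(2|u|)^{-1/2}$. Let $S(w)=\exp(-a_1w/(1-w))$, which is bounded in the disk. By (5),
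$$|F(w)|\le C\,|S(w)|\,e^{-c/\sqrt{|u|}}\quad\text{near }w=1.$$

This estimate has two consequences. First, $wF+\mu w$ is continuous and nonzero on $\overline{\mathbb D}\times K$. Its modulus is therefore at least some $3c_0>0$.

Second, $H_0=wF/(u^2S)$ extends continuously to $\overline{\mathbb D}$. It is analytic and zero-free in $\mathbb D$, and $H_0(0)>0$. Take a sufficiently long Taylor polynomial $H$ of $H_0(rw)$, with $r<1$ close to one. Then $H$ is real, $H(0)>0$, $H$ has no zero in $\overline{\mathbb D}$, and $|u^2HS-wF|\le c_0$.

Let $S_n$ be the last factor in (6). Since $b=(1-\varepsilon)a_1$, Lemma 1 shows that $S_n\to S$ uniformly on compact subsets of $\overline{\mathbb D}\setminus\{1\}$. Also,
$$1-|\varepsilon+(1-\varepsilon)w|^2\ge\varepsilon(1-\varepsilon)|u|^2\qquad(|w|\le1),$$
so the same lemma gives $|S_n|\le C/|u|$. Hence $P=u^2HS_n\to u^2HS$ uniformly on $\overline{\mathbb D}$.

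For large $n$, it follows that $|P+\mu w|\ge c_0$ on $\overline{\mathbb D}\times K$. The only zero of $P$ in $\overline{\mathbb D}$ is $w=1$, with multiplicity $j+2$. Thus $P$ is admissible. Taking $n=m-2-\deg H$, and then letting $\varepsilon\to0$, gives $\liminf j_m/\sqrt m\ge\sqrt a$. ■

## APPENDIX C
### PROOF OF THEOREM 2: PREDICTORS OF FIXED LENGTH

*Lower bounds:* Consider updates with $\rho\le e^{-\eta}$ along any subsequence of the networks. We may assume $\eta\le1$. It suffices to find a further subsequence on which $\eta\le C\sqrt\delta$ in case 1, and $\eta\le C\sqrt{\delta/\Delta}\,\Delta^{1/j_m}$ in case 2.

A large multiple of $(1-w)^2$ is admissible, so $j_m\ge2$. The bound $\eta\le C\sqrt\delta$ therefore suffices in both cases.

Let $P=A\prod_{i=1}^m(1-z_iw)$ be given by Proposition 1. Neither $P$ nor $P+(1-\delta)w$ vanishes in $\mathbb D$, so both have linear coefficient at most $mA$ in modulus. Hence $A\ge(1-\delta)/(2m)$.

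Pass to a subsequence on which $A$ converges in $(0,\infty]$ and every $z_i$ converges. Let $z_1,\dots,z_j$ be those that tend to $1$, ordered by increasing $d_i=|1-z_i|$. For $0<y\le1$,
$$f_P(y)\asymp p(y):=A\prod_{i\le j}(y+d_i).$$
Since $p(\eta)\asymp\delta\to0$, we have $j\ge1$ and
$$\eta\le C(\delta/A)^{1/j}.\tag{15}$$
This settles $j\le2$, so assume $j\ge3$. We claim that if $\mu\in\Lambda$ is chosen with $\mu/A\to0$, then along a subsequence
$$\eta\le C\sqrt{\delta/\mu}\;(\mu/A)^{1/j}.\tag{16}$$
If $\mu/\delta$ is bounded, this follows from (15). We may thus assume $\mu/\delta\to\infty$. Define $y$ by $p(y)=\mu$. Then $\eta<y\le(\mu/A)^{1/j}\to0$.

Suppose that $d_3/y\to0$ along a subsequence. The polynomials
$$\frac{P(1-ys)}\mu=\prod_{i\le j}\frac{1-z_i+z_iys}{y+d_i}\;\prod_{i>j}(1-z_i+z_iys)$$
then have a subsequential limit $T(s)\not\equiv0$ that is divisible by $s^3$. Since $P+(\mu-\delta)w$ has no zero in $\mathbb D$, Hurwitz's theorem shows that $1+T$ has no zero in $\mathbb H$.

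Thus $1+T=\prod(1+b_is)$ with $\operatorname{Re}b_i\ge0$ and $\sum b_i=\sum b_i^2=0$. The first sum forces the $b_i$ to be imaginary, and the second then forces them to vanish. This contradicts $T\not\equiv0$.

Hence $y\le Cd_3$. It follows that $\delta/\mu\asymp p(\eta)/p(y)\ge c(\eta/y)^2$, which proves (16).

If $A\to\infty$, take $\mu=1$ in (16) to obtain $\eta\le C\sqrt\delta$. Otherwise, by Hurwitz's theorem, $P$ converges to a $\Lambda_\infty$-admissible polynomial $P_\infty$ of order $j$.

In case 1 this is impossible. Indeed, $f_{P_\infty}(s)\sim cs^j$ with $c>0$. For every small $\mu>0$, the equation $f_{P_\infty}(s)=-\mu$ then has a solution with argument near $\pi/j<\pi/2$.

In case 2, we have $j\le j_m$, and (16) with $\mu=\Delta$ gives the required bound.

*Upper bounds:* Case 1 follows from (3). For case 2, consider the real polynomials $P=(1-w)^{2l+2}R(w)$ of degree at most $m$ such that:

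- $R(0)>0$ and $R'(1)>0$;
- $R$ and all the polynomials $P+\mu w$, $\mu\in K$, have no zero in $\overline{\mathbb D}$.

Let $j_m'$ be the largest possible value of $2l+2$. If there is no such polynomial, put $j_m'=2$ and use (3).

For even $j$ and large $n$, the polynomials (6) qualify. Appendix B verifies all conditions except the sign of $R'(1)$, and (9) gives
$$\frac{R'(1)}{R(1)}=\frac{H'(1)}{H(1)}+(1-\varepsilon)\frac{(n-j)j}{2j+1}\to\infty.$$
Therefore $j_m'\sim\sqrt{am}$.

Fix such a $P$ of order $j_m'=2l+2$. Put $h=l+R'(1)/R(1)>0$ and $\sigma=h/8$. For small $\xi>0$, let $r=e^{-\sigma\xi^2}$ and split the multiple zero as follows:
$$P_\xi(w)=(1-w)^2R(w)\prod_{k=1}^l\big(1-2rw\cos k\xi+r^2w^2\big).$$
For $w=e^{ix}$,
$$-\frac{P_\xi(w)}w=4(2r)^l\sin^2\frac x2\;w^lR(w)\prod_{k=1}^lF_k,\qquad F_k=\cos(x+i\sigma\xi^2)-\cos k\xi.\tag{17}$$
Write $x=\xi t$. Uniformly for $0<t\le l+1$, we have $\arg(w^lR(w))=(h+o(1))x$ and
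$$2\xi^{-2}F_k=k^2-t^2+O(\xi^2)-2i\sigma\xi t\,(1+O(\xi^2)),$$
where both error terms are real. We divide $0<x\le\pi$ into three ranges.

1. Suppose $t\le\frac12$. Since $\sum_{k\ge1}(k^2-\frac14)^{-1}=2$, the argument of (17) lies in $[hx/3,2hx]$ for small $\xi$. So (17) is not real.
2. Suppose $|t-k|\le t_0\le\frac12$ for some $1\le k\le l$. The product of the factors other than $F_k$ has argument within $C_1\xi$ of $\pi\mathbb Z$, where $C_1$ does not depend on $t_0$. For a sufficiently small fixed $t_0$, we have $|\operatorname{Im}F_k|>2C_1\xi\,|\operatorname{Re}F_k|$. Again (17) is not real.
3. For all other $x$, each $|F_k|$ and $\sin^2(x/2)$ is at least $c\xi^2$. Hence $|P_\xi(w)|\ge c_1\xi^{2l+2}$.

Choose $\xi$ by $c_1\xi^{2l+2}=2\Delta$, so that $\xi\to0$. Then $P_\xi+\mu w$ has no zero on the unit circle for real $\mu$ with $0<|\mu|\le\Delta$. Its number of zeros in $\mathbb D$ is thus constant for $\mu\in(0,\Delta]$, and also for $\mu\in[-\Delta,0)$.

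We find these numbers by letting $\mu\to0$. The only zero of $P_\xi$ in $\overline{\mathbb D}$ is the double zero at $1$. Near it,
$$f_{P_\xi}(s)=A_\xi s^2\big(1-h_\xi s+O(s^2)\big).$$
Here $A_\xi>0$, and $h_\xi>0$ by the estimate in range 1. For small $\mu>0$, the two nearby solutions of $f_{P_\xi}(s)=-\mu$ are
$$s=\pm i\sqrt{\mu/A_\xi}-\frac{h_\xi\mu}{2A_\xi}+O(\mu^{3/2}),$$
and neither lies in $\mathbb H$. For small $\mu<0$, exactly one lies in $\mathbb H$.

Since $P_\xi\to P$, there are also no zeros in $\overline{\mathbb D}$ for $\mu$ in a fixed neighborhood of $K$. So $P_\xi$ is eventually $(\Lambda-\delta)$-admissible, and $P_\xi-\delta w$ has exactly one zero in $\mathbb D$. By the intermediate value theorem, this zero is $e^{-\eta}$ for some $\eta>0$.

For $0<y\le\xi$, we have $f_{P_\xi}(y)\le Cy^2\xi^{2l}$. Hence $\eta\ge c\,\xi\sqrt{\delta/\Delta}$. Proposition 1 gives $\tau_M^+\le1/\eta$, which is the upper bound in (7). ■

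## APPENDIX D
### PROOF OF THEOREM 3: PREDICTORS OF GROWING LENGTH

Put
$$I(\eta)=\int_\eta^\infty\Big(\sqrt{\frac{m^2}4+\frac{am}{y^2}}-\frac m2\Big)dy=\sqrt{am}\;\Psi\Big(\frac\eta2\sqrt{\frac ma}\Big).$$
Since $\Psi$ decreases and $u\Psi(u)$ increases, multiplying $m$ or $\eta$ by $1+o(1)$ multiplies $I$ by $1+o(1)$. We must show that $\log(1/\delta)\sim I(1/\tau_M)$.

*Converse:* Take $\eta<1/\tau_M$ with $\eta\tau_M\to1$. Proposition 1 supplies a $K$-admissible $P$ with $f_P(\eta)=\delta$. By (13),
$$\log(1/\delta)=g(\eta)+O(1).$$
Passing to subsequences, we may assume that $\eta\sqrt m$ tends to infinity or is bounded. In the first case, $g(\eta)\le a/\eta\sim I(\eta)$.

In the second case, fix $Y$ larger than the bound on $\eta\sqrt m$. Let $y_1$ be the largest point of $[\eta,Y/\sqrt m]$ such that $g\ge a$ on $[\eta,y_1]$. Either $g(y_1)=a$ or $y_1=Y/\sqrt m$, so (13) gives
$$-\log f_P(y_1)\le a\sqrt m/Y+O(1).$$
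Apply Lemma 3 with $y_0$ ranging over arbitrarily fine finite grids in $(0,Y]$. Uniformly on $[\eta,y_1]$, this yields
$$yD(y)\le\sqrt{am+m^2y^2/4}+o(\sqrt m).$$
Integrating (14), we obtain
$$\log\frac1\delta\le I(\eta)+o(\sqrt m)\log\frac Y{\eta\sqrt m}+\frac{a\sqrt m}Y+O(1).$$
Here $I(\eta)\ge c\sqrt m\,\big(1+\log^+\frac1{\eta\sqrt m}\big)$, with $c$ independent of $Y$. Let $m\to\infty$ and then $Y\to\infty$. In both cases,
$$\log(1/\delta)\le(1+o(1))\,I(1/\tau_M).$$

*Achievability:* Fix $\varepsilon$, and take $P$ from (6) with $n=m-2-\deg H$. Choose $\eta>0$ with $f_P(\eta)=\delta$. By (13), $\Phi(\eta)\le\delta$, so $\eta\to0$. Write $E=E_{n,j}$, $r=e^{-\eta}$, and $r_0=\varepsilon+(1-\varepsilon)r$.

We first prove stability. For $w=re^{ix}$ with $0<|x|\le\pi$,
$$|\varepsilon+(1-\varepsilon)w|^2=r_0^2-2\varepsilon(1-\varepsilon)r(1-\cos x)\le r_0^2e^{-2cx^2},$$
where $c>0$ depends only on $\varepsilon$. Property 1 of Lemma 1 gives
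$$\log\frac{|E(\varepsilon+(1-\varepsilon)w)|}{E(r_0)}\ge\frac{x^2}{\pi^2}\log\frac{E(r_0e^{-c\pi^2})}{E(r_0)}.$$
The last logarithm tends to infinity. Indeed, $r_0\to1$, so monotonicity and Property 3 show that $E(r_0)\to0$ while the numerator stays bounded below.

For the other factors in (6), we have $|1-w|\ge1-r$ and $\log|H(w)|\ge\log H(r)-Cx^2$. The second inequality holds because $\log|H(re^{ix})|$ is even in $x$ and has a uniformly bounded second derivative. Hence $|P(w)|>P(r)=\delta r$ eventually.

By the maximum principle, $|\delta w/P(w)|<1$ on $|w|\le r$, except at $w=r$. The Schwarz lemma shows that the derivative of $\delta w/P(w)$ at $r$ is nonzero. So $P-\delta w$ has just one zero in $|w|\le r$. By Proposition 1, the update is stable and $\tau_M\le1/\eta$.

Finally, $\delta=f_P(\eta)\le CE(r_0)$ and $(1-r_0)/r_0\le e^\eta-1$. Property 2 of Lemma 1 gives
$$\log\frac1\delta\ge j\,\Psi\Big(\frac{(n+j+1)(e^\eta-1)}{2j}\Big)-O(1)\ge\Big(\frac ba-o(1)\Big)I(\eta)-O(1).$$
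The second step uses $j\sim\sqrt{bm}$ and $\Psi(tu)\ge\Psi(u)/t$ for $t\ge1$. We have $I(\eta)\ge I(1/\tau_M)$, and $b/a\to1$ as $\varepsilon\to0$. This proves (8). ■

## APPENDIX E
### RANDOM GEOMETRIC GRAPHS AND CHAINS OF CLIQUES

*Proof of Proposition 2:* Divide the square into $q^2$ equal cells, where $q=\lceil\sqrt5/r_c\rceil$. Nodes in the same cell or in side-adjacent cells are linked. By the Chernoff bound and the Borel–Cantelli lemma, almost surely every cell eventually contains $\asymp d$ nodes, where $d=Nr_c^2$.

All degrees, and the largest eigenvalue of the Laplacian $\mathbf L$, are then $\asymp d$. Under either weight rule, $\mathbf I-\mathbf W$ is comparable as a quadratic form to a multiple of $\mathbf L$.

Let $\bar x_v$ be the mean of $\mathbf x$ over the cell $v$. Then
$$\mathbf x^T\mathbf L\mathbf x\ge cd\sum_v\sum_{i\in v}(x_i-\bar x_v)^2+cd^2\sum_{v\sim v'}(\bar x_v-\bar x_{v'})^2.$$
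Edges join only cells at bounded distance. So the reverse inequality holds, with another constant, for vectors that are constant on cells. By the min–max principle, the lowest $q^2$ eigenvalues of $\mathbf L/d$ are within constant factors of the Laplacian eigenvalues of the $q\times q$ grid.

Thus $\kappa\asymp r_c^{-2}$. The grid eigenvalues become dense in $[0,8]$, so $0$ is not isolated in any limit of the scaled spectra. Applying Theorem 2 to convergent subsequences proves the proposition. ■

For the chain of cliques, the clique edges alone give the Laplacian eigenvalues $0$, with multiplicity $k$, and $n$. The bridges add a positive semidefinite matrix of norm $2$. All but the lowest $k$ eigenvalues therefore lie in $[n,n+2]$.

Let $\bar x_v$ now denote the clique means. Applying $(s_1+s_2+s_3)^2\le3\sum s_i^2$ across each bridge gives
$$\mathbf x^T\mathbf L\mathbf x\ge(n-1)\sum_v\sum_{i\in v}(x_i-\bar x_v)^2+\tfrac13\sum_{v<k}(\bar x_v-\bar x_{v+1})^2.$$
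For vectors that are constant on cliques, $\mathbf x^T\mathbf L\mathbf x=\sum_{v<k}(\bar x_v-\bar x_{v+1})^2$. Hence the lowest $k$ eigenvalues are comparable to $1/n$ times those of the $k$-node path. Dividing by the largest eigenvalue gives the values of $\Delta$ and $\delta$ used in Section IV-A.
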